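\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Proximal Method of Multipliers without Summability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the proximal method of multipliers for nonsmooth convex optimization in finite dimensions. The classical convergence theorem asks for summable tolerances in the subproblems. We show that this requirement can be dropped if the penalty parameter is increased by a fixed factor whenever the residual fails to decrease by a fixed factor. With any constant relative tolerance below one, and without any correction step, the primal-dual sequence has finite length and converges to a saddle point, provided only that a saddle point exists.

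The threshold one is sharp, and a prescribed nondecreasing sequence of penalty parameters has the same effect if and only if it grows at least geometrically. If the increase factor is large enough, the metric of the proximal term may also change arbitrarily within fixed bounds. The proofs replace Fej\'er monotonicity by an inequality for the distances from the points of a sequence to the convex hulls of their successors.
\end{abstract}

\section{Introduction}
We are concerned with the convex problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x)+\phi(Ex), \tag{$\mathcal P$}
\end{equation}
where $f\colon\R^n\to\R$ is convex and of class $C^2$, $\phi\colon\R^m\to\R\cup\{+\infty\}$ is proper, closed and convex, and $E$ is an $m\times n$ matrix. The proximal method of multipliers is due to Rockafellar \cite{R76b}, and Takeuchi \cite{T} worked it out for \eqref{P} with the augmented Lagrangian $L_c$ of Fortin \cite{F}. From $z_k=(x_k,\lambda_k)$ and $c_k>0$ it computes
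\begin{equation}\label{pmm}
\left\{\begin{aligned}
x_{k+1}&\approx\arg\min_x\ \psi_k(x),\qquad \psi_k(x):=L_{c_k}(x,\lambda_k)+\tfrac1{2c_k}\|x-x_k\|^2,\\
\lambda_{k+1}&=\lambda_k+c_k\bigl(Ex_{k+1}-\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k)\bigr).
\end{aligned}\right.
\end{equation}
For a fixed $r\ge0$, the approximation is accepted when
\begin{equation}\label{stop}
\|\nabla\psi_k(x_{k+1})\|\le\frac{\epsilon_k}{c_k}\min\bigl(1,\|z_{k+1}-z_k\|^r\bigr).
\end{equation}
The main theorem of \cite[Thm.~3.1]{T} states that, under qualification conditions, $\{z_k\}$ converges to a primal-dual solution if $\inf_kc_k>0$ and $\sum_k\epsilon_k<\infty$. The solution need not be unique. The summability condition, however, forces the subproblems to be solved with ever higher relative accuracy.

\medskip\noindent
\textbf{Earlier work on the summability conditions}

The iteration \eqref{pmm} is an instance of the proximal point algorithm \cite{R76a}, and most refinements are stated in that setting. For relative errors ($r=1$), Han and He \cite{HH} weakened the condition to $\sum_k\epsilon_k^2<\infty$. Solodov and Svaiter \cite{SS1} showed that the algorithm can diverge under a constant relative tolerance. They restored convergence by adding a projection or an extragradient step \cite{SS1,SS2}; see \cite{HSS} for the resulting multiplier methods. Eckstein and Silva \cite{ES} obtained a constant tolerance with a different test that involves an auxiliary sequence, and \cite{ZLYT} extends this to the proximal method of multipliers. Among recent works, \cite{CM} derives rates under summable errors, while \cite{LMT} admits nonsummable errors and obtains approximate solutions through Tikhonov regularization. A second summability condition, on the changes of the metric, is standard when the proximal term varies \cite{PLS,CV}.

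The convergence proofs for the iterates in these works rest on (quasi-)Fej\'er monotonicity. This property is lost when \eqref{pmm} is run as it stands with a constant tolerance, because the errors can move the iterates along the solution set. Large values of $c_k$ do not remove this difficulty, since \eqref{stop} allows the same displacement along the solution set for every $c_k$.

\medskip\noindent
\textbf{Contributions}

We leave \eqref{pmm} and \eqref{stop} unchanged and choose $c_k$ by a rule of the kind introduced by Powell \cite{Po}: the parameter is increased when the residual has not decreased enough.
\begin{enumerate}
\item For $r\ge1$, the condition $\sum_k\epsilon_k<\infty$ is replaced by $\limsup_k\epsilon_k<1$. For $r<1$ it is replaced by $\sum_k\epsilon_k^{1/(1-r)}<\infty$. The conclusion is strengthened from convergence to $\sum_k\|z_{k+1}-z_k\|<\infty$. Nothing is assumed about the problem beyond the existence of a saddle point (Theorem~\ref{thm:main}).
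\item The threshold $1$ and the exponent $1/(1-r)$ are optimal. We also determine all prescribed nondecreasing sequences $\{c_k\}$ for which constant tolerances are admissible (Theorem~\ref{thm:sharp}).
\item For a sufficiently large increase factor, the proximal term may use arbitrary uniformly bounded and uniformly positive definite matrices, with no condition on their changes (Theorem~\ref{thm:metric}).
\item Under a local error bound, the rule keeps $c_k$ bounded, and a bounded number of Newton steps suffices for each subproblem (Theorem~\ref{thm:newton}).
\end{enumerate}
The restriction on $\{c_k\}$ has no counterpart in \cite{T}. By Theorem~\ref{thm:sharp}, neither the weaker condition on $\epsilon_k$ for $r=1$ nor the finite length can be had without some such restriction.

Our main tool, Lemma~\ref{lem:geom}, implies that every finite sequence in $\R^N$ satisfies, for every $\tau>0$,
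\[
\sum_t\dist\bigl(y_t,\conv\{y_i: i>t\}\bigr)\le\tau\sum_t\|y_{t+1}-y_t\|+C(N,\tau)\operatorname{diam}\{y_t\}.
\]
The closest results known to us are the length bounds for self-contracted curves \cite{MP,DDDL}, which cover the exact proximal algorithm for minimization, and their extensions to arbitrary norms \cite{ST} and to small violations of self-contractedness \cite{DDD}. We borrow from \cite{MP,DDDL} the idea of averaging support functions over directions. An induction on the dimension also appears in \cite{ST}. The freedom to take $\tau$ arbitrarily small is what lets us treat all tolerances below one, and operators that are not subdifferentials.

Section 2 collects the facts that we use. Section 3 states and proves the convergence theorems, and section 4 counts Newton steps. The counterexamples are placed in the Appendix.

\section{Preliminaries}
We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|x\|_H^2=(x,Hx)$ for a symmetric positive definite matrix $H$, and
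\[
s_k=\|z_{k+1}-z_k\|.
\]

\subsection{The Lagrangian and its saddle points}
The Lagrangian of \eqref{P} is $L(x,\lambda)=f(x)-\phi^*(\lambda)+(\lambda,Ex)$. The set $Z$ of its saddle points consists of the pairs of solutions of \eqref{P} and of the dual problem $\max_\lambda -f^*(-E^\top\lambda)-\phi^*(\lambda)$ with equal values. It is the set of zeros of the maximal monotone operator
\[
T_L(x,\lambda)=\{\nabla f(x)+E^\top\lambda\}\times\bigl(\partial\phi^*(\lambda)-Ex\bigr).
\]
The graph of $T_L$ is closed, and $P_k=(I+c_kT_L)^{-1}$ is single-valued and nonexpansive with fixed point set $Z$ \cite{R76a}. The qualification conditions
\begin{itemize}
\item[(A1)] $Ex\in\operatorname{ri}(\operatorname{dom}\phi)$ for some $x$,
\item[(A2)] $-E^\top\lambda\in\operatorname{ri}(\operatorname{dom}f^*)$ for some $\lambda\in\operatorname{ri}(\operatorname{dom}\phi^*)$,
\end{itemize}
imply $Z\ne\emptyset$ \cite[Cor.~31.2.1]{R70}. Our convergence theorems assume only $Z\neq\emptyset$, while our counterexamples satisfy (A1) and (A2).

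\subsection{The augmented Lagrangian}
Let $\phi_c(y)=\min_u\{\phi(u)+\frac c2\|u-y\|^2\}$. The minimizer is $\prox_{\phi/c}(y)$, and $\nabla\phi_c(y)=c(y-\prox_{\phi/c}(y))$. The augmented Lagrangian is
\[
L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2 .
\]
For later use we allow the proximal term in $\psi_k$ to be $\frac1{2c_k}\|x-x_k\|_{H_k}^2$, where $H_k$ is symmetric and $a^{-1}I\preceq H_k\preceq aI$ for a fixed $a\geq 1$. We put
\[
M_k=\operatorname{diag}(H_k,I),\qquad e_k=\bigl(c_k\nabla\psi_k(x_{k+1}),\,0\bigr)\in\R^n\times\R^m .
\]
Outside Lemma~\ref{lem:step} and Theorem~\ref{thm:metric}, $H_k=I$ and $a=1$. For this case the first assertion below is the familiar link with the proximal point algorithm \cite{R76b,T}.

\begin{lemma}\label{lem:step}
Let $x_{k+1}$ be arbitrary and let $\lambda_{k+1}$ be given by \eqref{pmm}. There is $v_{k+1}\in T_L(z_{k+1})$ with $c_kv_{k+1}=M_k(z_k-z_{k+1})+e_k$. In particular, $z_{k+1}=P_k(z_k+e_k)$ if $H_k=I$. If
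\[
\|e_k\|_{M_k^{-1}}\le\sigma\|z_{k+1}-z_k\|_{M_k}+\delta_k
\]
with $0\le\sigma<1$ and $\delta_k\ge0$, then, with $\kappa=(1-\sigma)/(2a)$,
\begin{equation}\label{angle}
c_k(v_{k+1},z_k-z_{k+1})\ge2\kappa s_k^2-\kappa^{-1}\delta_ks_k,\qquad
c_k\|v_{k+1}\|\le\kappa^{-1}(s_k+\delta_k).
\end{equation}
If moreover $\delta_k=0$ and $Z\ne\emptyset$, then
\begin{equation}\label{stepbound}
2\kappa^2s_k\le\dist(z_k,Z).
\end{equation}
\end{lemma}
\begin{proof}
Let $u=\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k)$. Then $\lambda_{k+1}\in\partial\phi(u)$, so the vector $v_{k+1}$ with components $\nabla f(x_{k+1})+E^\top\lambda_{k+1}$ and $u-Ex_{k+1}$ lies in $T_L(z_{k+1})$. These components equal $\nabla_xL_{c_k}(x_{k+1},\lambda_k)$ and $(\lambda_k-\lambda_{k+1})/c_k$, which gives the identity.

The number $\hat s=\|z_{k+1}-z_k\|_{M_k}$ lies between $s_k/\sqrt a$ and $\sqrt a\,s_k$. The identity yields $c_k(v_{k+1},z_k-z_{k+1})\ge(1-\sigma)\hat s^2-\delta_k\hat s$ and $c_k\|v_{k+1}\|\le\sqrt a\,(2\hat s+\delta_k)$, and \eqref{angle} follows. Finally, let $\delta_k=0$ and $z^*\in Z$. Monotonicity gives $(v_{k+1},z_{k+1}-z^*)\ge0$, and hence
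$2\kappa s_k^2\le c_k(v_{k+1},z_k-z^*)\le\kappa^{-1}s_k\|z_k-z^*\|$.
\end{proof}

\section{The method with nonsummable tolerances}
We measure progress by the residual $s_k/c_k$. When the subproblem is solved exactly, this is the norm of the vector $v_{k+1}\in T_L(z_{k+1})$. Fix $\vartheta\in(0,1)$. We call iteration $k$ \emph{unsuccessful} if $k\ge1$ and $s_k/c_k>\vartheta s_{k-1}/c_{k-1}$, and \emph{successful} otherwise.

\begin{algorithm}[ht]
\caption{The proximal method of multipliers with a penalty update}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $r\ge0$, tolerances $\epsilon_k\ge0$, $\vartheta\in(0,1)$, $\gamma>1$, $c_0>0$ and $z_0\in\R^n\times\R^m$. Put $k=0$.
\STATE Compute $z_{k+1}=(x_{k+1},\lambda_{k+1})$ by \eqref{pmm} so that \eqref{stop} holds.
\STATE Put $c_{k+1}=c_k$ if iteration $k$ is successful, and $c_{k+1}=\gamma c_k$ otherwise.
\STATE Increase $k$ by one and go to Step 2.
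\end{algorithmic}
\end{algorithm}

The analysis uses only the following property of the penalty parameters.
\begin{itemize}
\item[(G)] The sequence $\{c_k\}$ is nondecreasing, and there is $K$ such that each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains $c_k$ for at most $K$ unsuccessful iterations $k$.
\end{itemize}
Algorithm~\ref{alg} satisfies (G) with $K=1+\log2/\log\gamma$. So does every nondecreasing sequence with $c_{k+K}\ge2c_k$ for a fixed integer $K$ and all $k$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Suppose that $L$ has a saddle point. Let $\{z_k\}$ be generated by \eqref{pmm} and \eqref{stop} from any initial point, with parameters satisfying {\rm(G)}; for instance, let it be generated by Algorithm~\ref{alg}. Assume that
\begin{equation}\label{tol}
\limsup_{k\to\infty}\epsilon_k<1\quad\text{if }r\ge1,\qquad\qquad
\sum_{k=0}^\infty\epsilon_k^{1/(1-r)}<\infty\quad\text{if }0\le r<1 .
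\end{equation}
Then $\sum_k\|z_{k+1}-z_k\|<\infty$, and $\{z_k\}$ converges to a saddle point $z_\infty$. Thus $\{x_k\}$ converges to a solution of \eqref{P} and $\{\lambda_k\}$ to a solution of the dual problem.

If $r\ge1$ and $\epsilon_k\le\epsilon<1$ for all $k$, then $\sum_k\|z_{k+1}-z_k\|\le C\sup_k\|z_k-z_\infty\|$, where $C$ depends only on $n+m$, $\epsilon$, $\vartheta$ and $K$.
\end{theorem}

The next theorem, proved in the Appendix, shows in what sense the hypotheses are optimal.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[\rm(i)] Suppose that $r\ge1$ and $\epsilon_k\ge1$ infinitely often, or that $r<1$ and $\sum_k\epsilon_k^{1/(1-r)}=\infty$. There is a problem satisfying {\rm(A1)} and {\rm(A2)} on which \eqref{pmm} and \eqref{stop} admit an unbounded sequence, however the $c_k$ are chosen.
\item[\rm(ii)] Let $r=1$, and let $\{c_k\}$ be a prescribed nondecreasing sequence of positive numbers. The following are equivalent, where {\rm(b)}--{\rm(d)} refer to all problems satisfying {\rm(A1)} and {\rm(A2)} and all initial points.
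\begin{enumerate}
\item[\rm(a)] There is an integer $K$ such that $c_{k+K}\ge2c_k$ for all $k$.
\item[\rm(b)] Every sequence generated with $\limsup_k\epsilon_k<1$ converges.
\item[\rm(c)] Every sequence generated with $\epsilon_k\to0$ converges.
\item[\rm(d)] Every sequence generated with $\epsilon_k=0$ has finite length.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} has two parts. We first estimate the length of a sequence whose points stand out from the convex hulls of their successors. We then show that the iterates have a subsequence of this kind that controls their whole length.

\subsection{A length estimate}
Consider a finite or infinite sequence $y_1,y_2,\ldots$ in $\R^N$, a further point $y^*$, vectors $\nu_t$ with $\|\nu_t\|\le1$, and numbers $d_t\ge0$ such that
\begin{equation}\label{escape}
(\nu_t,y_t-y)\ge d_t\qquad\text{for all }t\text{ and all }y\in\{y^*\}\cup\{y_i:i>t\}.
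\end{equation}
Assume first that the sequence is finite. For an interval of indices $I$ with last element $b$, put
\begin{gather*}
D(I)=\sum_{t\in I}d_t,\qquad \ell(I)=\sum_{t\in I,\ t<b}\|y_{t+1}-y_t\|,\qquad Q(I)=\conv\{\nu_t:t\in I\},\\
g_I(t,\nu)=\min\bigl\{(\nu,y_t-y): y\in\{y^*\}\cup\{y_i:i>b\}\bigr\},\qquad
X(I)=\max_{t\in I,\ \nu\in Q(I)}g_I(t,\nu).
\end{gather*}
If $J\subset I$, then $g_J\le g_I$ and $X(J)\le X(I)$. Also $d_t\le X(I)$ for $t\in I$. For $i,t\in I$ we have $g_I(t,\nu_i)\ge g_I(i,\nu_i)-\ell(I)\ge-\ell(I)$. Since $g_I(t,\cdot)$ is concave,
\begin{equation}\label{lower}
g_I(t,\nu)\ge-\ell(I)\qquad\text{for all }t\in I,\ \nu\in Q(I).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $J_1,\ldots,J_h$ be disjoint subintervals of $I$ in increasing order. Let $t_i\in J_i$, and let $\nu^1,\ldots,\nu^h\in Q(I)$ lie within distance $\eta$ of a common point. Then
\[
\sum_{i=1}^hg_{J_i}(t_i,\nu^i)\le X(I)+2\eta\,\ell(I).
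\]
\end{lemma}
\begin{proof}
For $i<h$ we have
\[
g_{J_i}(t_i,\nu^i)\le(\nu^i,y_{t_i}-y_{t_{i+1}})\le(\nu^h,y_{t_i}-y_{t_{i+1}})+2\eta\|y_{t_i}-y_{t_{i+1}}\|.
\]
The sum is therefore at most $(\nu^h,y_{t_1}-y_{t_h})+g_I(t_h,\nu^h)+2\eta\,\ell(I)=g_I(t_1,\nu^h)+2\eta\,\ell(I)$.
\end{proof}

\begin{lemma}\label{lem:geom}
For every $\tau\in(0,1]$ there is $C=C(N,\tau)$ such that, for every finite sequence satisfying \eqref{escape} and every interval $I$,
\begin{equation}\label{geom}
D(I)\le\tau\,\ell(I)+C\,X(I).
\end{equation}
\end{lemma}
\begin{proof}
We prove the following claim by induction on $p=0,\ldots,N$.
\begin{quote}
For every $\tau\in(0,1]$ there are $\eta>0$ and $C>0$, depending only on $p$ and $\tau$, such that \eqref{geom} holds whenever the vectors $\nu_t$, $t\in I$, lie within distance $\eta$ of a $p$-dimensional affine subspace.
\end{quote}
The case $p=N$ is the lemma. For $p=0$, Lemma~\ref{lem:chain} applied to the singletons $\{t\}$ and the vectors $\nu_t$ gives the claim with $\eta=\tau/2$ and $C=1$.

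Let $p\ge1$, and let $\eta'$ and $C'$ be the constants for $p-1$ and $\tau/3$. Put
\[
\theta=\frac{\tau}{3(C'+1)},\qquad V=\frac1{p!}\Bigl(\frac{\theta\eta'}8\Bigr)^p,\qquad
\eta=\min\Bigl(\frac{\eta'}2,\frac{\theta V}{2^{p+2}}\Bigr).
\]
Suppose that the $\nu_t$, $t\in I$, lie within $\eta$ of a $p$-dimensional affine subspace $\mathcal A$. Then so does all of $Q(I)$. Let $\pi$ be the orthogonal projection onto $\mathcal A$. Call an interval $J\subset I$ \emph{flat} if the points $\pi\nu_t$, $t\in J$, lie within $\eta'/2$ of a $(p-1)$-dimensional affine subspace of $\mathcal A$. Singletons are flat, and the induction hypothesis applies to every flat interval.

Starting from the left end of $I$, repeatedly cut off the shortest initial interval that is not flat. This gives nonflat intervals $J_1,J_2,\ldots$ and a remainder that is flat or empty. Each $J_i$ becomes flat when its last index is removed, and that index contributes at most $X(J_i)$ to $D(J_i)$. Hence
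\begin{equation}\label{split}
D(I)\le\frac\tau3\ell(I)+(C'+1)\sum_iX(J_i)+C'X(I).
\end{equation}
Call $i$ \emph{active} if $X(J_i)>\theta\,\ell(J_i)$. The other indices contribute at most $\theta\,\ell(I)$ to $\sum_iX(J_i)$.

Let $i$ be active. Choose $t_i\in J_i$ and $\hat\nu\in Q(J_i)$ with $g_{J_i}(t_i,\hat\nu)=X(J_i)$, and put
\[
U_i=(1-\theta/4)\hat\nu+(\theta/4)Q(J_i)\subset Q(J_i).
\]
By concavity and \eqref{lower}, every $\nu\in U_i$ satisfies
\begin{equation}\label{half}
g_{J_i}(t_i,\nu)\ge(1-\theta/4)X(J_i)-(\theta/4)\ell(J_i)\ge X(J_i)/2 .
\end{equation}
Since $J_i$ is not flat, we can choose successively $p+1$ of the points $\pi\nu_t$, $t\in J_i$, each after the first at distance more than $\eta'/2$ from the affine hull of the preceding ones. They span a simplex of $p$-dimensional volume at least $(\eta'/2)^p/p!$. Thus $\pi U_i$ has volume at least $V$.

All the sets $\pi U_i$ lie in the projection of the unit ball, whose volume is at most $2^p$. Integrating $\sum_{i\text{ active}}X(J_i)\mathbf 1_{\pi U_i}$ over this projection, we find $\bar\nu\in\mathcal A$ with
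\[
\sum_{i\text{ active},\ \bar\nu\in\pi U_i}X(J_i)\ \ge\ 2^{-p}V\sum_{i\text{ active}}X(J_i).
\]
For each $i$ in the left sum choose $\nu^i\in U_i$ with $\pi\nu^i=\bar\nu$. Then $\|\nu^i-\bar\nu\|\le\eta$, so Lemma~\ref{lem:chain} and \eqref{half} give
\[
\sum_{i\text{ active}}X(J_i)\le\frac{2^{p+1}}V\bigl(X(I)+2\eta\,\ell(I)\bigr)\le\frac{2^{p+1}}VX(I)+\theta\,\ell(I).
\]
Substituting in \eqref{split}, we obtain \eqref{geom} with $C=C'+2^{p+1}(C'+1)/V$.
\end{proof}

The iterates are not known in advance to be bounded. The next result deals with this by using the point $y^*$.

\begin{proposition}\label{prop:geom}
Let a finite or infinite sequence satisfy \eqref{escape}. Suppose that, for some $R\ge0$ and $\Gamma\ge1$,
\begin{equation}\label{prefix}
\|y_1-y^*\|+\sum_{i<t}\|y_{i+1}-y_i\|\le R+\Gamma\sum_{i\le t}d_i\qquad\text{for all }t .
\end{equation}
Then $\sum_td_t<\infty$, and $\sum_td_t\le C(R+\sup_t\|y_t-y^*\|)$ with $C$ depending only on $N$ and $\Gamma$.
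\end{proposition}
\begin{proof}
We may assume $y^*=0$. Let $C_1$ be the constant of Lemma~\ref{lem:geom} for $\tau=1/(4\Gamma)$. Truncate the sequence and let $I$ consist of all remaining indices. Then $X(I)\le\sup_t\|y_t\|$ and $\ell(I)\le R+\Gamma D(I)$, so $\frac34D(I)\le R/4+C_1\sup_t\|y_t\|$. This proves the inequality.

Suppose that $\sum_td_t=\infty$, and put $\Lambda(t)=1+R+\sum_{i\le t}d_i$. Choose $0=b_0<b_1<\cdots$ such that $\Lambda_j:=\Lambda(b_j)\ge2\Lambda_{j-1}$, and let $I_j=\{b_{j-1}+1,\ldots,b_j\}$. Then $D(I_j)\ge\Lambda_j/2$. By \eqref{prefix}, $\ell(I_j)\le\Gamma\Lambda_j$ and $\|y_t\|\le\Gamma\Lambda_j$ for $t\in I_j$.

Truncate the sequence at $b_h$, where $h$ is arbitrary. Lemma~\ref{lem:geom} gives $X(I_j)\ge\alpha\Lambda_j$ for $j\le h$, with $\alpha=1/(4C_1)$. So there are $w_j\in\{y_t:t\in I_j\}$ and $\nu^j$ in the unit ball such that
\[
(\nu^j,w_j)\ge\alpha\Lambda_j,\qquad (\nu^j,w_i)\le(\nu^j,w_j)\le\Gamma\Lambda_j\quad(j<i\le h).
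\]
It follows that
\[
\|w_j/\Lambda_j-w_i/\Lambda_i\|\ge\alpha-2^{j-i}\Gamma\ge\alpha/2\qquad\text{whenever }i>j\text{ and }2^{i-j}\ge2\Gamma/\alpha .
\]
The points $w_j/\Lambda_j$ lie in the ball of radius $\Gamma$, in which $\alpha/2$-separated sets have bounded cardinality. This bounds $h$, a contradiction.
\end{proof}

\subsection{Inexact proximal steps for a monotone operator}
\begin{proposition}\label{prop:mono}
Let $T$ be a monotone operator on $\R^N$ with $0\in T(z^*)$. Let $c_k>0$ and $v_{k+1}\in T(z_{k+1})$ satisfy \eqref{angle} for all $k\ge0$, where $0<\kappa\le1$, $\delta_k\geq0$ and $\Delta:=\sum_k\delta_k<\infty$. Suppose that the indices are partitioned into finitely or infinitely many consecutive nonempty intervals $B_1,B_2,\ldots$, and that there are $k_p\in B_p$, $A\ge1$ and $1<q<\sqrt\gamma$ such that
\begin{enumerate}
\item[\rm(1)] $c_l\ge\gamma^{u-1}c_k$ whenever $k\in B_p$, $l\in B_{p+u}$ and $u\ge1$;
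\item[\rm(2)] $\sum_{k\in B_p}s_k\le As_{k_p}$ for all $p$;
\item[\rm(3)] $q^{-p}s_{k_p}\to0$, if there are infinitely many intervals.
\end{enumerate}
Then $\sum_ks_k<\infty$, and $\sum_ks_k\le C(\sup_k\|z_k-z^*\|+\Delta)$ with $C=C(N,\kappa,A,q,\gamma)$.
\end{proposition}
\begin{proof}
Put $\Delta_p=\sum_{k\in B_p}\delta_k$ and $S_p=\Delta_p+\sum_{k\in B_p}s_k$. Call $p$ \emph{regular} if $\Delta_p<\kappa^2s_{k_p}$. By (2),
\begin{equation}\label{reg}
S_p\le(A+1)s_{k_p}\ \text{ if $p$ is regular},\qquad S_p\le(A+1)\kappa^{-2}\Delta_p\ \text{ otherwise}.
\end{equation}
Let $\beta=q/(q-1)$, and fix an integer $W\ge2$ with
\begin{equation}\label{W}
\beta\gamma(A+1)^2\kappa^{-2}(q^2/\gamma)^{W-1}\le\kappa^2/4 .
\end{equation}

\emph{Selection of a subsequence.} Put $p(0)=1-W$. For $i=1,2,\ldots$, let $p(i)$ maximize $q^{-p}S_p$ over $p\ge p(i-1)+W$, and stop if there is no such $p$. The maximum exists by (3). We call $p(1),p(2),\ldots$ \emph{selected}. By definition,
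\begin{equation}\label{dom}
S_p\le q^{p-p(i)}S_{p(i)}\qquad\text{for all }p\ge p(i-1)+W .
\end{equation}
Summing over $p(j-1)+W\le p<p(j)+W$ and then over $j\le i$, we get
\begin{equation}\label{cover}
\sum_{p<p(i)+W}S_p\le\beta q^W\sum_{j=1}^iS_{p(j)} .
\end{equation}
Every $p$ occurs on the left for some $i$.

\emph{Separation from later iterates.} Let $p$ be selected and regular, and write $k=k_p$. Since $\delta_k<\kappa^2s_k$, \eqref{angle} gives $c_k(v_{k+1},z_k-z_{k+1})\ge\kappa s_k^2>0$ and $\kappa s_k\le c_k\|v_{k+1}\|\le2s_k/\kappa$. The unit vector $\nu=v_{k+1}/\|v_{k+1}\|$ therefore satisfies
\begin{equation}\label{sep1}
(\nu,z_k-z_{k+1})\ge\kappa^2s_k/2,\qquad (\nu,z^*-z_{k+1})\le0,
\end{equation}
the second inequality by monotonicity. Now let $l\in B_{p+u}$ with $u\ge W-1$. From \eqref{angle}, (1) and \eqref{dom},
\[
\|v_{l+1}\|\le\frac{S_{p+u}}{\kappa c_l}\le\frac{q^u\gamma^{1-u}S_p}{\kappa c_k},\qquad
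\|z_{l+1}-z_{k+1}\|\le S_p+\cdots+S_{p+u}\le\beta q^uS_p .
\]
Monotonicity gives $(v_{k+1},z_{l+1}-z_{k+1})\le\|v_{l+1}\|\,\|z_{l+1}-z_{k+1}\|$. With \eqref{reg} and \eqref{W} we obtain
\begin{equation}\label{sep2}
(\nu,z_{l+1}-z_{k+1})\le\beta\gamma\Bigl(\frac{q^2}\gamma\Bigr)^u\frac{S_p^2}{\kappa^2s_k}\le\frac{\kappa^2s_k}4 .
\end{equation}
If $p'>p$ is selected, then $p'\ge p+W$, and $l=k_{p'}-1$ belongs to $B_{p'-1}\cup B_{p'}$. So \eqref{sep2} applies to $z_{l+1}=z_{k_{p'}}$.

\emph{Conclusion.} List the points $z_{k_p}$, for $p$ selected and regular, in their natural order as $y_1,y_2,\ldots$. Attach to each its vector $\nu$ and the number $d=\kappa^2s_{k_p}/4$. By \eqref{sep1} and \eqref{sep2}, condition \eqref{escape} holds with $y^*=z^*$.

Put $\Gamma=4\beta q^W(A+1)\kappa^{-2}$. If $y_t=z_{k_{p(i)}}$, the left side of \eqref{prefix} is at most $\|z_0-z^*\|+\sum_{p\le p(i)}S_p$. Hence \eqref{reg} and \eqref{cover} give \eqref{prefix} with $R=\|z_0-z^*\|+\Gamma\Delta$. They also give $\sum_ks_k\le\Gamma\Delta+\Gamma\sum_td_t$, even if the list is empty. Both assertions now follow from Proposition~\ref{prop:geom}.
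\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The criterion \eqref{stop} reads $\|e_k\|\le\epsilon_k\min(1,s_k^r)$. We claim that
\begin{equation}\label{mixed}
\|e_k\|\le\sigma s_k+\delta_k\qquad\text{with }\sigma<1\text{ and }\Delta=\textstyle\sum_k\delta_k<\infty .
\end{equation}
If $r\ge1$, then $\min(1,s_k^r)\le s_k$. Choose $\sigma<1$ with $\epsilon_k\le\sigma$ for all but finitely many $k$. Put $\delta_k=\epsilon_k$ for the exceptional $k$, and $\delta_k=0$ otherwise. If $r<1$, Young's inequality gives $\epsilon_ks_k^r\le rs_k+\epsilon_k^{1/(1-r)}$. This proves \eqref{mixed}, and Lemma~\ref{lem:step} yields \eqref{angle}.

Group the indices $k$ according to the interval $[2^i,2^{i+1})$ that contains $c_k$, and let $B_1,B_2,\ldots$ be the nonempty groups in increasing order. We check the hypotheses of Proposition~\ref{prop:mono}, with $2$ in the role of $\gamma$ and $q=5/4$. Condition (1) is clear.

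Cut $B_p$ in front of each unsuccessful index. By (G), this gives at most $K+1$ pieces. In a piece that begins at $i$ we have $s_k\le\vartheta^{k-i}(c_k/c_i)s_i\le2\vartheta^{k-i}s_i$. So $s_k$ attains its maximum over $B_p$ at some $k_p$, and
\begin{equation}\label{root}
\sum_{k\in B_p}\sqrt{s_k}\le A\sqrt{s_{k_p}},\qquad A=\frac{\sqrt2\,(K+1)}{1-\sqrt\vartheta}.
\end{equation}
Multiplying by $\sqrt{s_{k_p}}$ gives (2).

For (3), suppose that there are infinitely many groups. Let $z^*\in Z$ and $\bar\epsilon=\sup_k\epsilon_k<\infty$. Since $z_{k+1}=P_k(z_k+e_k)$,
\[
\|z_{k+1}-z^*\|-\|z_k-z^*\|\le\|e_k\|\le\min(\bar\epsilon,s_k+\delta_k)\le\sqrt{\bar\epsilon s_k}+\delta_k .
\]
Put $\rho_p=1+\max\{\|z_k-z^*\|:k\le1+\max B_p\}$. Then $s_{k_p}\le2\rho_p$, and \eqref{root} gives $\rho_p-\rho_{p-1}\le A\sqrt{2\bar\epsilon\rho_p}+\Delta$. Dividing by $\sqrt{\rho_p}+\sqrt{\rho_{p-1}}$ shows that $\sqrt{\rho_p}-\sqrt{\rho_{p-1}}$ is bounded. Hence $s_{k_p}=O(p^2)$, which proves (3).

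By Proposition~\ref{prop:mono}, $\sum_ks_k<\infty$, so $\{z_k\}$ has a limit $z_\infty$. By \eqref{angle} and $c_k\ge c_0$, we have $v_k\to0$. Since the graph of $T_L$ is closed, $z_\infty\in Z$. For the last assertion, apply Proposition~\ref{prop:mono} again with $\sigma=\epsilon$, $\delta_k=0$ and $z^*=z_\infty$.
\end{proof}

\subsection{Variable proximal terms}
Proposition~\ref{prop:mono} never compares the metrics of two iterations. This leads to the following result.

\begin{theorem}\label{thm:metric}
Suppose that $L$ has a saddle point, and let $a\ge1$ and $0\le\sigma<1$. In \eqref{pmm}, use the proximal term $\frac1{2c_k}\|x-x_k\|_{H_k}^2$ with arbitrary symmetric matrices $a^{-1}I\preceq H_k\preceq aI$. Replace \eqref{stop} by
\[
c_k\|\nabla\psi_k(x_{k+1})\|_{H_k^{-1}}\le\sigma\|z_{k+1}-z_k\|_{M_k}.
\]
Then $\{z_k\}$ has finite length and converges to a saddle point in each of the following cases.
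\begin{enumerate}
\item[\rm(i)] Condition {\rm(G)} holds and $\sup_ks_k<\infty$.
\item[\rm(ii)] The $c_k$ are updated as in Algorithm~\ref{alg} with $\gamma>\bigl(1+\frac b{1-\vartheta}\bigr)^4$, where $b=2a^2/(1-\sigma)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} gives \eqref{angle} with $\delta_k=0$. In case (i), conditions (1) and (2) of Proposition~\ref{prop:mono} hold as in the preceding proof, and (3) is immediate.

In case (ii), let the $B_p$ be the maximal intervals on which $c_k$ is constant. Then (1) holds. Only the last index of $B_p$ can be unsuccessful, so the other steps in $B_p$ add up to at most $1/(1-\vartheta)$ times the first. This gives (2) with $A=1+1/(1-\vartheta)$ and $s_{k_p}$ the longest step in $B_p$.

Let $z^*\in Z$, and let $\rho$ be the distance to $z^*$ at the beginning of $B_p$. By \eqref{stepbound}, $s_k\le b\|z_k-z^*\|$ for every $k$. Using this for the first and the last step of $B_p$, we get
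\[
\rho+\sum_{k\in B_p}s_k\le(1+b)\Bigl(1+\frac b{1-\vartheta}\Bigr)\rho\le q_0\rho,\qquad q_0=\Bigl(1+\frac b{1-\vartheta}\Bigr)^2 .
\]
Hence $s_{k_p}\le q_0^p\|z_0-z^*\|$, and (3) holds for any $q\in(q_0,\sqrt\gamma)$. In both cases the length is finite, and the limit lies in $Z$ as before.
\end{proof}

\section{The number of Newton steps}
In \cite[Alg.~2]{T}, the function $\psi_k$ is minimized by a Newton method with line search. We start it at $\xi_0=x_k$. Given $\xi_j$, it solves $V_jd_j=-\nabla\psi_k(\xi_j)$, where
\[
V_j=\nabla^2f(\xi_j)+c_k^{-1}I+c_kE^\top(I-G_j)E
\]
and $G_j$ belongs to the Clarke Jacobian of $\prox_{\phi/c_k}$ at $E\xi_j+\lambda_k/c_k$. Every such $G_j$ is symmetric with $0\preceq G_j\preceq I$ \cite[Thm.~3.2]{PSB}. The next point is $\xi_{j+1}=\xi_j+td_j$, where $t$ is the largest of $1,\rho,\rho^2,\ldots$ with
\[
\psi_k(\xi_j+td_j)\le\psi_k(\xi_j)+\alpha t(\nabla\psi_k(\xi_j),d_j).
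\]
Here $\alpha\in(0,1/2)$ and $\rho\in(0,1)$ are fixed. The inner iteration stops as soon as \eqref{stop} holds for $x_{k+1}=\xi_j$. The next theorem shows that, under an error bound, the penalty update does not make the subproblems progressively harder.

\begin{theorem}\label{thm:newton}
Suppose that $L$ has a saddle point. Run Algorithm~\ref{alg} with $r=1$, $\epsilon_k=\epsilon\in(0,1)$ and this inner solver, and let $z_\infty$ be the limit. Assume that there is $b>0$ such that $\dist(z,Z)\le b\|v\|$ whenever $v\in T_L(z)$ and the pair $z,v$ is close to $z_\infty,0$. Then $c_k$ is eventually constant, $\|z_k-z_\infty\|=O(\vartheta^k)$, and the number of Newton steps per outer iteration is bounded. In particular, $O(\log(1/\varepsilon))$ Newton steps in total give $\|z_k-z_\infty\|\le\varepsilon$.
\end{theorem}
\begin{proof}
Fix $k$. The function $\psi_k$ is strongly convex with modulus $\mu=1/c_k$. The set $\{\psi_k\le\psi_k(x_k)\}$ lies within $2\|\nabla\psi_k(x_k)\|/\mu$ of $x_k$, and $\|d_j\|\le\|\nabla\psi_k(\xi_j)\|/\mu$. So some ball contains the minimizer $\xi^*$ and all iterates and trial points. On this ball $\nabla\psi_k$ is $\Lambda$-Lipschitz and $\mu I\preceq V_j\preceq\Lambda I$, for some $\Lambda$.

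The line search accepts every $t\le\mu/\Lambda$. Thus each step decreases $\psi_k$ by at least
\[
\alpha\rho\mu\Lambda^{-2}\|\nabla\psi_k(\xi_j)\|^2\ge2\alpha\rho(\mu/\Lambda)^2\bigl(\psi_k(\xi_j)-\psi_k(\xi^*)\bigr).
\]
Put $\bar s_k=\|P_k(z_k)-z_k\|$, so that $\|x_k-\xi^*\|\le\bar s_k$. We obtain
\[
\|\nabla\psi_k(\xi_j)\|\le\Lambda\|\xi_j-\xi^*\|\le\Lambda\sqrt{\Lambda/\mu}\,\bigl(1-2\alpha\rho(\mu/\Lambda)^2\bigr)^{j/2}\,\bar s_k .
\]
Hence $c_k\|\nabla\psi_k(\xi_j)\|\le\frac\epsilon2\min(1,\bar s_k)$ after a number of steps that depends only on $\alpha,\rho,\epsilon,\mu,\Lambda$ and an upper bound for $\bar s_k$. By Lemma~\ref{lem:step}, the corresponding candidate for $z_{k+1}$ lies within $\bar s_k/2$ of $P_k(z_k)$. Its distance from $z_k$ is at least $\bar s_k/2$, so \eqref{stop} holds. Every inner loop therefore terminates, and Theorem~\ref{thm:main} applies.

For large $k$, \eqref{stepbound}, the error bound and \eqref{angle} give
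\[
\frac{s_k}{c_k}\le\frac{b\|v_k\|}{2\kappa^2c_k}\le\frac b{2\kappa^3c_k}\cdot\frac{s_{k-1}}{c_{k-1}} .
\]
If infinitely many iterations were unsuccessful, then $c_k\to\infty$, and this inequality would make all late iterations successful. So only finitely many are unsuccessful. Consequently $c_k$ is eventually constant and $s_k=O(\vartheta^k)$. Since $\{z_k\}$ is bounded and $c_k$ takes finitely many values, the ball, $\Lambda$ and the bound for $\bar s_k$ can be chosen independently of $k$.
\end{proof}

\section*{Conclusion}
With a residual-based penalty update, the proximal method of multipliers converges with finite length under any constant relative tolerance below one. No correction step or regularity assumption is needed. The threshold one cannot be raised, and among prescribed nondecreasing penalty sequences exactly those of at least geometric growth have the same property.

The argument is finite-dimensional, and the constant that we obtain in Lemma~\ref{lem:geom} grows rapidly with the dimension. We do not know its optimal size, nor the smallest factor $\gamma$ for which Theorem~\ref{thm:metric}\,(ii) holds.

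\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}
\subsection*{A. The proof of Theorem~\ref{thm:sharp}}
For (i), take $n=m=1$, $f=0$, $\phi=0$, $E=0$ and $\lambda_0=0$. Then $\lambda_k=0$ for all $k$, and \eqref{stop} reads $s_k\le\epsilon_k\min(1,s_k^r)$. If $r<1$, it accepts $x_{k+1}=x_k+\min(1,\epsilon_k^{1/(1-r)})$. If $r\ge1$, it accepts $x_{k+1}=x_k+1$ when $\epsilon_k\ge1$, and $x_{k+1}=x_k$ always. In both cases we can make $x_k\to\infty$.

In (ii), Theorem~\ref{thm:main} shows that (a) implies (b) and (d), and (b) clearly implies (c). Suppose that (a) fails. We construct counterexamples to (d) and (c), in which the iterates go through a series of slower and slower rotations.

\medskip\noindent
\textbf{Long rotations}

Since (a) fails, the intervals $[2^i,2^{i+1})$ contain $c_k$ for arbitrarily many $k$. Fix a starting index $k'$ and a large integer $M$. Let $[c,2c)$ be the first of these intervals that contains $c_k$ for at least $M$ indices $k\ge k'$. Let $\mathcal W$ run from $k'$ to the $M$-th such index. Then $c\ge c_0/2$, and $t=\sum_{k\in\mathcal W}c_k$ satisfies $Mc\le t\le4Mc$.

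As $\omega$ runs through $[M^{-2/5}/c,\,2M^{-2/5}/c]$, the sum $\sum_{k\in\mathcal W}\arctan(\omega c_k)$ increases by at least a constant times $M^{3/5}$. For large $M$ we can therefore choose $\omega$ in this range so that the sum is a multiple of $\pi$. Put
\[
\rho=M^{-1/5},\qquad \chi=\prod_{k\in\mathcal W}(1+\omega^2c_k^2)^{-1/2}\le(1+M^{-4/5})^{-M/2}.
\]
We have $\omega c_k\le4M^{-2/5}$ on $\mathcal W$, $\omega t\le8M^{3/5}$ and $\omega^2t\le32M^{1/5}/c_0$. Hence, as $M\to\infty$,
\begin{equation}\label{limits}
t\to\infty,\quad \omega,\rho,\chi\to0,\quad \rho^2\omega^2t\to0,\quad \chi\omega^2t^2\to0,\quad \rho^{-1}\max_{k\in\mathcal W}\omega c_k\to0 .
\end{equation}

We now divide the indices into consecutive stages $j=0,1,\ldots$. Let $t_j$ be the sum of the $c_k$ over stage $j$, and put $h_j=2^{-j-1}/t_j$. For even $j$, put $\rho_j=0$ and take enough indices to have $t_j\ge t_{j-1}$, where $t_{-1}=1$. For odd $j$, take a window $\mathcal W$ as above, with parameters $\omega_j,\rho_j,\chi_j$. By \eqref{limits}, we can choose $M$ so large that $t_j\ge t_{j-1}$, $\omega_j<1$, and
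\begin{equation}\label{choice}
3\rho_j\le2^{-j}h_{j-1},\quad 2\rho_j^2\omega_j^2\le h_{j-1}h_j,\quad 2\chi_j\omega_j^2\le h_j^2,\quad
\max_{k\in\mathcal W}\omega_jc_k\le(1-\chi_j)\rho_j .
\end{equation}
Then $h_{j+1}\le h_j/2$ for all $j$, and $\sum_j\rho_j\le1/4$.

\medskip\noindent
\textbf{The trajectory}

Let $n=1$, $m=3$ and $f=0$. Write $\lambda=[p,u]$ with $p\in\R$ and $u\in\R^2$. Let $e$ be the second coordinate vector of $\R^2$, and put $Ex=[0,xe]$. Start at $x_0=0$, $p_0=1$, $u_0=0$. During stage $j$ let $p_{k+1}=p_k-c_kh_j$, so that $p$ decreases from $2^{-j}$ to $2^{-j-1}$. Define $\bar x_j$ so that $x$ has the value $\bar x_j+\rho_j$ at the beginning of the stage.

In an even stage, keep $x_k=\bar x_j$ and $u_k=0$, and put $n_j=0$. In an odd stage, let $d_j$ be the unit vector with coordinates $(1-\omega_j^2)^{1/2}$ and $\omega_j$. Put $n_j=e-\omega_jd_j$, so that $n_j\perp d_j$ and $\|n_j\|\le1$. Define
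\[
x_k=\bar x_j+\alpha_k,\qquad u_k=\beta_kd_j,\qquad
\alpha_{k+1}+\mathrm i\beta_{k+1}=\frac{\alpha_k+\mathrm i\beta_k}{1-\mathrm i\omega_jc_k},
\]
starting from the complex number $\rho_j$. The total angle of rotation is a multiple of $\pi$. So the stage ends with $u=0$, and $|\bar x_{j+1}-\bar x_j|=\rho_j\chi_j$. In every stage, direct substitution gives
\begin{equation}\label{exact}
x_k-x_{k+1}=c_kE^\top\lambda_{k+1},\qquad
Ex_{k+1}+\frac{\lambda_k-\lambda_{k+1}}{c_k}=\bigl[h_j,\ \bar x_je+(x_{k+1}-\bar x_j)n_j\bigr],
\end{equation}
with $|x_{k+1}-\bar x_j|\le\rho_j$ and $\|u_{k+1}\|\le\rho_j$.

In an odd stage, let $m_k=|\alpha_k+\mathrm i\beta_k|$. Then $s_k\ge\omega_jc_km_{k+1}$ and $m_k-m_{k+1}\le\omega_j^2c_k^2m_{k+1}\le\omega_jc_ks_k$. The modulus decreases by $(1-\chi_j)\rho_j$ in total, so by \eqref{choice} the stage has length at least $1$. Thus $\sum_ks_k=\infty$.

\medskip\noindent
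\textbf{The function $\phi$}

Define affine functions by $G_0(p)=h_0p$ and
\[
G_j(p)-G_{j+1}(p)=(h_j-h_{j+1})(p-2^{-j-1}).
\]
Then $G_j$ has slope $h_j$, and it is the largest of these functions on $[2^{-j-1},2^{-j}]$. Put
\[
F_j(p,u)=G_j(p)+\bar x_j(e,u)+\rho_j|(n_j,u)| .
\]
We claim that $F_j\ge F_i$, for all $i$, at every point $[p,u]$ produced in stage $j$. For even $j$ this is clear, since $u=0$. Let $j$ be odd, and let $\tau$ be the sum of the $c_k$ used so far in the stage. Then $p=2^{-j}-h_j\tau$ and $(n_j,u)=0$. Since the total angle is a multiple of $\pi$,
\[
|(e,u)|\le\rho_j\omega_j^2\min(\tau,t_j-\tau).
\]
Using \eqref{choice}, we find
\begin{align*}
F_j-F_{j-1}&\ge\tfrac12h_{j-1}h_j\tau-\rho_j^2\omega_j^2\tau\ge0,\\
F_j-F_{j+1}&\ge\tfrac12h_j^2(t_j-\tau)-\rho_j^2\chi_j\omega_j^2(t_j-\tau)\ge0 .
\end{align*}
For $i\le j-2$ we have $G_j-G_i\ge G_{i+1}-G_i\ge2^{-j}h_{j-1}$, and therefore $F_j-F_i\ge2^{-j}h_{j-1}-3\rho_j\ge0$. For $i\ge j+2$ we have $G_{j+1}-G_i\ge G_{j+1}-G_{j+2}\ge2^{-j-3}h_{j+1}$, while
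\[
|\bar x_i-\bar x_{j+1}|+\rho_i\le3\sum_{l\ge j+2}\rho_l\le2^{-j-1}h_{j+1}.
\]
Since $\|u\|\le1/4$, this gives $F_i\le F_{j+1}\le F_j$. The claim is proved.

The $F_j$ are convex, uniformly Lipschitz and uniformly bounded at the origin. Let
\[
F(\lambda)=\max\Bigl\{\sup_jF_j(\lambda),\ \|\lambda\|^2-b\Bigr\},
\]
where $b$ is so large that the second term is inactive on the bounded sequence $\{\lambda_k\}$. Put $\phi=F^*$. Both $\phi$ and $\phi^*=F$ are finite everywhere, so (A1) holds, and (A2) holds with $\lambda=0$.

The last vector in \eqref{exact} is a subgradient of $F_j$ at $\lambda_{k+1}$. By the claim, it belongs to $\partial\phi^*(\lambda_{k+1})$. Thus \eqref{exact} says that $z_{k+1}=P_k(z_k)$. By Lemma~\ref{lem:step}, $\{z_k\}$ is the sequence generated with $\epsilon_k=0$, and (d) fails.

\medskip\noindent
\textbf{Divergence with vanishing tolerances}

Since $\sum_k\min(1,s_k)=\infty$, there are $\epsilon_k\to0$ with $\sum_k\epsilon_k\min(1,s_k)=\infty$. Add a second primal variable $x'$ on which $f$ and $E$ do not depend. Conditions (A1) and (A2) remain valid. Keep the iterates above, and let $x'_{k+1}=x'_k+\epsilon_k\min(1,s_k)$. Then $c_k\|\nabla\psi_k\|=\epsilon_k\min(1,s_k)$ at the new iterate, and the new step has length at least $s_k$. So \eqref{stop} holds with $r=1$, while $x'_k\to\infty$. Hence (c) fails. \qed

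\end{document}
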